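\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Embedding a manifold of large reach\\ by its principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
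\maketitle

\begin{abstract}
Let $\MM\subset\R^n$ be a compact $d$-dimensional $C^2$ submanifold with reach at
least $\tau$ and volume at most $V$. We observe $N$ uniform random points of $\MM$,
each perturbed by Gaussian noise of covariance $\sigma^2I$. We ask how many principal
components, and how many samples, ensure that projecting onto these components
embeds $\MM$ with a reach bounded below independently of $n$. Let $K$ be the ratio of
$V$ to the volume of the round $d$-sphere of radius $\tau$. We show that
$(\sqrt{d+1}+\frac12)^2K$ components suffice and that, as $n\to\infty$, they can be
learned at any noise level once the limit of $N/n$ exceeds
$((d+1)K\sigma^2/\tau^2)^2$. When $K$ is an integer, $(d+2)K-1$ components can be
necessary and the threshold for $N/n$ is exact. No other Lipschitz method of
dimension reduction, linear or not, lowers this threshold by more than a factor
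$\exp(4\tau^2/\sigma^2)$. The results rest on a sharp geometric inequality: the
variance of $\MM$ in the direction of any of its chords is at least
$\tau^2/((d+1)K)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Data recorded in a space of very high dimension often depend on only a few
parameters, and manifold learning tries to recover the set that is traced out as
these parameters vary. When every coordinate is noisy, the noise vector can be much
longer than any feature of that set. It is therefore usual to begin by discarding
most directions with Principal Component Analysis (PCA). The manifold fitting
algorithm of Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} begins in this way,
and the number of components it keeps determines how much noise it tolerates.

PCA minimizes an average error, and an average can overlook a small region where the
projection presses two sheets of the manifold together. This paper answers the
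following question. Suppose that we know only the dimension of a manifold and bounds
on its volume and its reach. How many principal components, computed from how many
noisy samples, guarantee that the projected manifold is still embedded, with a reach
that we can control?

The example of cryo-electron microscopy in \cite{FILN} shows why this matters. The
images of a molecule in all its orientations form a three-dimensional manifold in the
space of pixel arrays. If the compression to leading components gives two
orientations the same image, no later processing of the compressed data can separate
them. We shall see that the worst case can be identified, and that it consists of
round spheres.

\subsection{A note on constants}

The letters $c$ and $C$ stand for positive absolute constants that may change from
line to line. Constants with a subscript may depend on parameters, as indicated where
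they appear. We write $\omega_d$ for the volume of the unit ball of $\R^d$, $\Sph^d$
for the unit sphere of $\R^{d+1}$, and $\vol$ for $d$-dimensional Hausdorff measure,
so that $\vol(\Sph^d)=(d+1)\omega_{d+1}$. The orthogonal projection onto a linear
subspace $S$ is $\Pi_S$. The operator and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_F$.

\subsection{Model}

Let $d\ge1$ and let $\MM\subset\R^n$ be a compact $d$-dimensional $C^2$ submanifold
without boundary. As in \cite{FILN}, it need not be connected. Its reach is at least
$\tau$, which means that every point at distance less than $\tau$ from $\MM$ has a
unique nearest point on $\MM$. Let $\mu$ be a probability measure on $\MM$ with
\begin{equation}\label{eq:density}
d\mu/d\vol\ \ge\ 1/V .
\end{equation}
We call such a pair $(\MM,\mu)$ \emph{admissible}. The uniform measure satisfies
\eqref{eq:density} if $\vol(\MM)\le V$. So do the measures of \cite{FILN}, with $V$
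replaced by $V/\rho_{min}$. We need no upper bound on the density and no smoothness.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu$. Let
$\la_1\ge\la_2\ge\dots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors
$e_1,e_2,\dots$, and let $S_D$ be the span of $e_1,\dots,e_D$. Ties may be broken in
any way. For $D\ge n$ we set $S_D=\R^n$ and $\la_{D+1}=0$.

A \emph{secant} of $\MM$ is a unit vector $(y-x)/|y-x|$ with $x\ne y$ in $\MM$. For a
map $\Phi$ from $\R^n$ to a Euclidean space, put
\[
s(\MM,\Phi)=\inf_{x\neq y\in\MM}\frac{|\Phi(y)-\Phi(x)|}{|y-x|},
\qquad s(\MM,S)=s(\MM,\Pi_S).
\]
If $s=s(\MM,S)>0$, then $\Pi_S$ embeds $\MM$ and the image has reach at least
$s^2\tau$ (Lemma~\ref{lem:reach}). The size of $s$ matters as well as its sign. A
random subspace of dimension $2d+1$ gives an embedding, but it shrinks a given chord
by a factor of order $\sqrt{d/n}$ and leaves the noise in each coordinate unchanged.
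We want lower bounds on $s$ that do not depend on $n$.

Our answers are expressed through
\begin{equation}\label{eq:params}
K=\frac{V}{\tau^d\vol(\Sph^d)},\qquad
\la_*=\frac{\tau^2}{(d+1)K}=\frac{\omega_{d+1}\tau^{d+2}}{V},\qquad
D_*=\Big(\sqrt{d+1}+\tfrac12\Big)^2K .
\end{equation}
Thus $K$ measures the volume in units of the round sphere of reach $\tau$. The first
theorem involves no noise.

\begin{theorem}\label{thm:geom}
Let $(\MM,\mu)$ be admissible.
\begin{enumerate}
\item[(a)] Every secant $u$ of $\MM$ satisfies $\ip{\Sigma u}{u}\ge\la_*$.
\item[(b)] If $D\ge D_*$, then $\Pi_{S_D}$ embeds $\MM$, and
\[
s(\MM,S_D)\ \ge\ \frac{1}{\sqrt{d+1}}\Big(1-\sqrt{\frac{D_*}{D+2}}\Big).
\]
In particular, for $D\ge4D_*$ the image has reach at least $\tau/(4(d+1))$.
\item[(c)] If $0<\eps\le1$ and $D\ge\frac13(d+3)^2K\eps^{-d/2}$, then every point of
$\MM$ is at distance less than $\eps\tau$ from $\bar x+S_D$, and
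$s(\MM,S_D)>1-\eps$. The image has reach at least $(1-\eps)^2\tau$.
\end{enumerate}
\end{theorem}

The extremal example is the following.

\begin{definition}\label{def:spheres}
Let $K$ be a positive integer. Take orthonormal vectors $a_1,\dots,a_K$ and
$(d+1)$-dimensional subspaces $E_1,\dots,E_K$ that are orthogonal to each other and
to all the $a_j$. Let $\MM_K$ be the union of the spheres
$\{\tau a_j+x:\ x\in E_j,\ |x|=\tau\}$, with the uniform measure.
\end{definition}

We now add noise. We observe $y_i=x_i+\xi_i$ for $i=1,\dots,N$, where the $x_i$ have
law $\mu$, the $\xi_i$ are centered Gaussian vectors of covariance $\sigma^2I$, and
all are independent. Let $\widehat\Sigma$ be the sample covariance of the $y_i$ and
let $\widehat S_D$ be the span of its $D$ leading eigenvectors. We fix $d,V,\tau$ and
an arbitrary $\sigma>0$, and let
\[
n\to\infty,\qquad N/n\to\alpha\in(0,\infty).
\]
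The pair $(\MM,\mu)$ may vary with $n$. We only require that $\MM$ stay in a ball
$B(0,R)$ of fixed radius.

We shall compare PCA with an arbitrary \emph{procedure}. By this we mean a measurable
rule that takes $y_1,\dots,y_N$ and returns a $1$-Lipschitz map
$\Phi:\R^n\to\R^{D}$, where $D=o(\sqrt n)$. Such a map is applied to noisy points,
which lie at distance about $\sigma\sqrt n$ from $\MM$. We therefore judge it by its
mean output $\bar\Phi(x)=\E\,\Phi(x+\xi)$, where $\xi$ is a fresh noise vector. For
linear maps $\bar\Phi=\Phi$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let
\[
\alpha_*=\frac{\sigma^4}{\la_*^2}
=\Big(\frac{V\sigma^2}{\omega_{d+1}\tau^{d+2}}\Big)^2 .
\]
\begin{enumerate}
\item[(a)] Suppose $\alpha>\alpha_*$. There is $s_0>0$, depending only on
$d,K,\sigma/\tau$ and $\alpha$, such that for every sequence of admissible pairs and
every $D\ge D_*$,
\[
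\p\big[s(\MM,\widehat S_D)\ge s_0\big]\to1 .
\]
\item[(b)] Suppose that $K$ is an integer and $\alpha<\alpha_*$. Then
$s(\MM_K,\widehat S_D)\to0$ in probability for every fixed $D$.
\item[(c)] Suppose that $K$ is an integer and
$\alpha<e^{-4\tau^2/\sigma^2}\alpha_*$. For every procedure there is a sequence of
rotated copies $\MM$ of $\MM_K$ along which $s(\MM,\bar\Phi)\to0$ in probability.
\end{enumerate}
\end{theorem}

For integer $K$, then, PCA needs $(1+o(1))\alpha_*n$ samples in the worst case at
every noise level. The best procedure needs the same number up to an absolute
constant when $\sigma\ge\tau$, and up to a factor tending to $1$ as
$\sigma/\tau\to\infty$, uniformly in $d$ and $K$. Above the threshold the data also
determine the diffeomorphism type of $\MM$.

\begin{corollary}\label{cor:output}
Suppose $\alpha>\alpha_*$ and let $D=\lceil D_*\rceil$. From the samples and the
parameters $d,V,\tau,\sigma,R,\alpha$ one can construct a $C^2$ submanifold
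$\MM_o\subset\R^D$ that, with probability tending to $1$, has reach at least
$s_0^2\tau$ and is $C^1$-diffeomorphic to $\MM$.
\end{corollary}

The next proposition shows how sharp Theorem~\ref{thm:geom} is. It also shows that
the dependence on $K$ does not come from allowing disconnected manifolds. All the
examples carry the uniform measure, and $n$ is large enough to contain them.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For integer $K$, the manifold $\MM_K$ is admissible and attains equality
in Theorem~\ref{thm:geom}(a). If $D<(d+2)K-1$, then for some choice of $S_D$ the
projection is not injective on $\MM_K$.
\item[(b)] If $K\ge2\cdot3^d$ and $\eps\le c$, there is a connected admissible
manifold that does not lie within $\eps\tau$ of any affine subspace of dimension less
than $K(C\eps)^{-d/2}$.
\item[(c)] If $K\ge C\sqrt d$, there is a connected admissible manifold $\MM$ with
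$s(\MM,S)^2\le C\sqrt d\,\dim(S)/K$ for every subspace $S$. The conclusion of
Theorem~\ref{thm:main}(c) holds for rotated copies of this manifold when
$\alpha<c\,d^{-3}e^{-C\tau^2/\sigma^2}\alpha_*$.
\end{enumerate}
\end{proposition}

\begin{remark}
By the Cauchy--Schwarz inequality, $D_*\le\frac54(d+2)K$ for every $d$. Also
$D_*/((d+2)K)\to1$ as $d\to\infty$. So for integer $K$ and large $d$, the number of
principal components needed in the worst case is
$(1+o(1))\,V/(\omega_{d+1}\tau^d)$.
\end{remark}

\subsection{A survey of related work}

The zero-dimensional ancestor of Theorem~\ref{thm:geom} is the result of Vempala and
Wang \cite{VW} that the leading $k$ principal directions of a mixture of $k$
spherical Gaussians span its centers. That is a statement about rank. The covariance
of a manifold can have full rank, and the volume takes over the role of $k$. There is
also an intrinsic analogue: Portegies \cite{Por} bounds the number of Laplace
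eigenfunctions needed to embed a Riemannian manifold in terms of its dimension,
volume, injectivity radius and Ricci curvature.

Broomhead and Kirby \cite{BK} proposed judging a projection by its effect on secants.
For random projections, a dimension logarithmic in the volume is enough after
rescaling \cite{BW}, and lower bounds for such embeddings are given in \cite{IST}.
The rescaling amplifies the noise. Eftekhari and Wakin \cite{EW} study how linear
maps change the reach, and point out this difference between random projections and
PCA.

Recent work on manifold fitting with Gaussian noise, such as \cite{LY,QY}, obtains
fine estimates as $\sigma\to0$ in a fixed ambient dimension. The paper \cite{FILN2}
allows any $\sigma$ for $C^{2,1}$ manifolds that are exposed on their convex hull,
and it also starts with PCA.

That a principal direction becomes visible when its variance exceeds
$\sigma^2\sqrt{n/N}$ is the phase transition of Baik, Ben Arous and P\'ech\'e
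\cite{BBP}. For eigenvectors, see \cite{Paul,BGN}. Banks, Moore, Vershynin, Verzelen
and Xu \cite{BMVVX} compare this threshold with what unrestricted methods can achieve
for Gaussian mixtures. Our contribution is to identify the variance that governs
whether a manifold is embedded, and to find its exact minimum.

\medskip\noindent{\bf Comparison with the results of \cite{FILN}.}
The closest earlier statements are Proposition~3.1 and Lemma~3.3 of \cite{FILN}. The
number of components used there, when it is less than $n$, is
\[
\Big(\frac{V}{c^d\omega_d\tau^d}\Big)^{1+d/2}.
\]
Theorem~\ref{thm:geom} lowers the exponent to $1$. Part (b) also removes every factor
exponential in $d$, while the loss of reach stays linear in $d$. Lemma~3.3 of
\cite{FILN} shows that a manifold within distance $h<\tau/16$ of a subspace projects
to one of reach at least $\tau-4h$. Proposition~\ref{prop:secant}(b) gives reach at
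least $(\tau-h)^2/\tau$ for all $h<\tau$, and the round sphere shows that this range
cannot be extended. We know of no earlier version of Theorem~\ref{thm:geom}(a) or of
the threshold $\alpha_*$. Unlike \cite{FILN}, we do not estimate the position of
$\MM$ in $\R^n$ to a prescribed accuracy.

\medskip\noindent{\bf Borrowed tools.}
The comparison theorems used in Section~\ref{sec:prelim} are classical
\cite{Chavel}. Lemma~\ref{lem:reach} is the last step of the proof of
\cite[Lemma~3.3]{FILN}. Lemma~\ref{lem:eig} uses the device of bounding the dimension
of a space of functions by comparing its $L^\infty$ and $L^2$ norms, as in Li
\cite{Li}. The reduction in Section~\ref{sec:reduce} is standard for spiked random
matrices \cite{Paul,BGN}, and the second moment method of Section~\ref{sec:lower}
follows \cite{BMVVX}.

\subsection{Overview of sections}

\begin{enumerate}
\item In Section~\ref{sec:prelim} we compare a linear function on $\MM$ with the
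height function on a round sphere.
\item In Section~\ref{sec:secant} we show that $\MM$ has width at least $2\tau$ in
the direction of each secant. The highest and lowest points in that direction each
contribute as much variance as a hemisphere. This gives $\la_*$.
\item In Section~\ref{sec:count} the same comparison shows that few directions can
have variance as large as $\la_*$. This completes Theorem~\ref{thm:geom}.
\item In Section~\ref{sec:noise} we construct approximate eigenvectors of
$\widehat\Sigma$ and prove parts (a) and (b) of Theorem~\ref{thm:main}.
\item In Section~\ref{sec:lower} we hide one sphere of $\MM_K$ in a random subspace
and prove part (c).
\item In Section~\ref{sec:output} we construct $\MM_o$. The connected examples are in
Appendix~\ref{sec:examples}.
\end{enumerate}

\section{Geometric preliminaries}\label{sec:prelim}

All our statements are invariant under scaling. In
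Sections~\ref{sec:prelim}--\ref{sec:count} we take $\tau=1$. We regard the tangent
space $T_x\MM$ as a linear subspace.

\begin{proposition}[{Federer \cite[Theorem 4.18]{Fed}}]\label{prop:federer}
A compact $C^2$ submanifold $\MM$ has reach at least $\rho$ if and only if
$\dist(y-x,T_x\MM)\le|y-x|^2/(2\rho)$ for all $x,y\in\MM$.
\end{proposition}

Letting $y\to x$, we see that the second fundamental form of a manifold of reach at
least $1$ satisfies
\begin{equation}\label{eq:II}
|\mathrm{II}(v,v)|\le1\quad\text{for all unit tangent vectors }v .
\end{equation}

\begin{lemma}\label{lem:reach}
If $\MM$ has reach at least $1$ and $s=s(\MM,S)>0$, then $\Pi_S$ is a $C^2$ embedding
of $\MM$ and $\Pi_S\MM$ has reach at least $s^2$.
\end{lemma}

\begin{proof}
The projection is injective on $\MM$. It is an immersion because unit tangent vectors
are limits of secants. For $x,y\in\MM$,
\[
\dist(\Pi_S(y-x),\Pi_ST_x\MM)\le\dist(y-x,T_x\MM)\le\frac{|y-x|^2}{2}
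\le\frac{|\Pi_S(y-x)|^2}{2s^2}.
\]
Now apply Proposition~\ref{prop:federer} to $\Pi_S\MM$.
\end{proof}

Let $t$ be the first coordinate of a uniform random point of $\Sph^d$, so that
$\E t^2=1/(d+1)$. For $h\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi(h)=\tfrac12\,\E\,(|t|+h-1)_+^2 .
\end{equation}
This function is continuous, convex and strictly increasing. It satisfies
$\Psi(0)=0$ and $2\Psi(1)=1/(d+1)$.

\begin{lemma}\label{lem:compare}
Let $\MM$ be a compact $C^2$ submanifold without boundary that satisfies
\eqref{eq:II}.
\begin{enumerate}
\item[(a)] Let $e\in\R^n$ and $v\in T_x\MM$ be unit vectors with
$\ip ve\ge\sin\phi$, where $0\le\phi\le\pi/2$. Then both
$\max_{y\in\MM}\ip e{y-x}$ and $\max_{y\in\MM}\ip e{x-y}$ are at least $1-\cos\phi$.
\item[(b)] Let $f$ be an affine function on $\R^n$ with $|\nabla f|\le1$ and
$\max_\MM f\ge h\ge0$. Then $\int_\MM f_+^2\,d\vol\ge\vol(\Sph^d)\,\Psi(h)$.
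\end{enumerate}
\end{lemma}

\begin{proof}
The manifold is a $C^2$ limit of smooth submanifolds, and these satisfy \eqref{eq:II}
after dilation by factors tending to $1$. Both assertions pass to the limit, so we
may assume that $\MM$ is smooth. A unit speed geodesic $\eta$ of $\MM$ has
$|\eta''|\le1$. Hence the angle between $\eta'(r)$ and any fixed nonzero vector is a
$1$-Lipschitz function of $r$.

(a) If $\eta(0)=x$ and $\eta'(0)=v$, then $\ip{\eta'(r)}e\ge\sin(\phi-|r|)$ for
$|r|\le\phi$. Integrate over $[0,\phi]$ and over $[-\phi,0]$.

(b) Let $p$ maximize $f$ on $\MM$. Every geodesic from $p$ starts orthogonally to
$\nabla f$. Thus $(f\circ\eta)'(r)\ge-\sin r$ for $0\le r\le\pi/2$, and
\begin{equation}\label{eq:cap}
f(\eta(r))\ge h-1+\cos r\qquad(0\le r\le\pi/2).
\end{equation}
By the Gauss equation and \eqref{eq:II}, the sectional curvatures of $\MM$ are at
most $1$. By Fenchel's theorem on the total curvature of closed curves, every closed
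geodesic has length at least $2\pi$. Klingenberg's lemma bounds the injectivity
radius below by the smaller of $\pi$ and half the length of the shortest closed
geodesic, so it is at least $\pi$. By the Rauch--G\"unther comparison theorem, the
volume element in geodesic polar coordinates about $p$ is at least $\sin^{d-1}r$ for
$r<\pi$. (For $d=1$ only the length bound is needed.) Integrating \eqref{eq:cap} over
the geodesic ball of radius $\pi/2$, we find that $\int_\MM f_+^2\,d\vol$ is at least
the integral of $(h-1+t)_+^2$ over the hemisphere $\{t>0\}$ of $\Sph^d$. That
integral is $\vol(\Sph^d)\Psi(h)$.
\end{proof}

For an admissible pair, part (b) and \eqref{eq:density} give
\begin{equation}\label{eq:key}
\int f_+^2\,d\mu\ \ge\ \frac{\Psi(h)}{K}
\qquad\text{if $f$ is affine, }|\nabla f|\le1\text{ and }\max_\MM f\ge h\ge0 .
\end{equation}

\section{Bounding the variance along a secant}\label{sec:secant}

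The \emph{width} of $\MM$ in the direction of a unit vector $e$ is
$w(e)=\max_{x,y\in\MM}\ip e{y-x}$. Lemma~\ref{lem:compare}(a) shows that a steep
tangent forces a large width. A steep secant forces the same width.

\begin{lemma}\label{lem:width}
If a secant $u$ satisfies $\ip ue=\sin\phi$ with $0\le\phi\le\pi/2$, then
$w(e)\ge2(1-\cos\phi)$.
\end{lemma}

\begin{proof}
Write $u=(y-x)/|y-x|$. If $|y-x|\ge2\sin\phi$, then
$w(e)\ge2\sin^2\phi\ge2(1-\cos\phi)$.

Otherwise $|y-x|=2\sin\beta$ with $0<\beta<\phi$. By
Proposition~\ref{prop:federer}, the vector $u$ is within distance $\sin\beta$ of both
$T_x\MM$ and $T_y\MM$. Each of these spaces therefore contains a unit vector $v$ at
angle at most $\beta$ from $u$, and such a vector has $\ip ve\ge\sin(\phi-\beta)$.
Apply Lemma~\ref{lem:compare}(a) upwards from $y$ and downwards from $x$. This gives
\[
w(e)\ge2\sin\beta\sin\phi+2\big(1-\cos(\phi-\beta)\big)
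=2-2\cos\phi\cos\beta\ge2-2\cos\phi .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:secant}
Let $(\MM,\mu)$ be admissible and let $S$ be a linear subspace.
\begin{enumerate}
\item[(a)] Every unit vector $e$ satisfies $\ip{\Sigma e}e\ge2\Psi(w(e)/2)/K$.
\item[(b)] If $\MM$ lies within distance $h$ of a translate of $S$, then
$s(\MM,S)\ge1-h$.
\item[(c)] If $\ip{\Sigma e}e\le\la$ for all unit vectors $e\perp S$, then
$s(\MM,S)\ge(1-\sqrt{\la/\la_*})/\sqrt{d+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f(x)=\ip e{x-\bar x}$ and $h_\pm=\max_\MM(\pm f)$. Then $h_\pm\ge0$ and
$h_++h_-=w(e)$. Apply \eqref{eq:key} to $f$ and to $-f$, and use convexity:
\[
K\int f^2d\mu\ge\Psi(h_+)+\Psi(h_-)\ge2\Psi(w(e)/2).
\]

For (b) and (c), let $u$ be a secant and write $|\Pi_Su|=\cos\phi$. We may assume
$0<\phi\le\pi/2$. Let $e$ be the unit vector in the direction of $u-\Pi_Su$. Then
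$e\perp S$ and $\ip ue=\sin\phi$, so $w(e)\ge2(1-\cos\phi)$ by
Lemma~\ref{lem:width}. In case (b) we have $w(e)\le2h$, and so $\cos\phi\ge1-h$. In
case (c), part (a) gives
\[
K\la\ge2\Psi(1-\cos\phi)=\E\,(|t|-\cos\phi)_+^2 .
\]
Taking $L^2$ norms in $|t|\le(|t|-\cos\phi)_+ +\cos\phi$, we obtain
$(d+1)^{-1/2}\le\sqrt{K\la}+\cos\phi$. This is the assertion, since
$K=1/((d+1)\la_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}(a)]
A secant $u$ has $w(u)\ge2$ by Lemma~\ref{lem:width}. Hence
$\ip{\Sigma u}u\ge2\Psi(1)/K=\la_*$.
\end{proof}

\section{Counting principal components}\label{sec:count}

\begin{lemma}\label{lem:eig}
If $\la_k\ge\la>0$, then $\Psi\big(\sqrt{(k+1)\la}\,\big)\le K\la$.
\end{lemma}

\begin{proof}
The functions $f_0=1$ and $f_j(x)=\la_j^{-1/2}\ip{e_j}{x-\bar x}$, $1\le j\le k$, are
orthonormal in $L^2(\mu)$. The mean of $\sum_jf_j^2$ is $k+1$, so at some $p\in\MM$
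we have $\sum_jf_j(p)^2\ge k+1$. Let $(b_0,\dots,b_k)$ be the unit vector in the
direction of $(f_0(p),\dots,f_k(p))$, and let $f=\sqrt\la\,\sum_jb_jf_j$. Then
\[
|\nabla f|^2=\la\sum_{j\ge1}b_j^2/\la_j\le1,\qquad
\int f^2d\mu=\la,\qquad f(p)\ge\sqrt{(k+1)\la}.
\]
The lemma follows from \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor:eig}
If $D\ge D_*$, then $\la_{D+1}<\la_*D_*/(D+2)$.
\end{corollary}

\begin{proof}
Put $\la=\la_*D_*/(D+2)$ and $a=1/(2\sqrt{d+1})$, so that $(D+2)\la=(1+a)^2$. If
$\la_{D+1}\ge\la$, then Lemma~\ref{lem:eig} gives $\Psi(1+a)\le K\la_*=1/(d+1)$.

The first coordinate of a standard Gaussian vector $G$ in $\R^{d+1}$ has the law of
$|G|\,t$, with independent factors, and $\E|G|\le\sqrt{d+1}$. Hence
$\E|t|\ge\sqrt{2/\pi}/\sqrt{d+1}$, and
\[
2\Psi(1+a)=\E\,(|t|+a)^2\ge\frac{1+\sqrt{2/\pi}+1/4}{d+1}>\frac2{d+1}.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}(b) and (c)]
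Part (b) follows from Corollary~\ref{cor:eig}, Proposition~\ref{prop:secant}(c) and
Lemma~\ref{lem:reach}.

For (c), suppose that some point of $\MM$ is at distance at least $\eps$ from
$\bar x+S_D$. Then $\max_{x\in\MM}\ip e{x-\bar x}\ge\eps$ for some unit vector
$e\perp S_D$. By \eqref{eq:key}, $\la_{D+1}\ge\la:=\Psi(\eps)/K$.
Lemma~\ref{lem:eig} gives $\Psi(\sqrt{(D+2)\la})\le\Psi(\eps)$. Since $\Psi$ is
strictly increasing,
\begin{equation}\label{eq:Dbound}
D+2\le K\eps^2/\Psi(\eps).
\end{equation}
We claim that $\p[1-|t|\le x]\ge0.9\,x^{d/2}$ for $0\le x\le1$. The density of
$1-|t|$ on $[0,1]$ is proportional to $x^{d/2-1}(2-x)^{d/2-1}$. For $d\ge2$ the
second factor is nonincreasing, so the probability is at least $x^{d/2}$. For $d=1$
the probability is $\frac2\pi\arccos(1-x)\ge\frac2\pi\sqrt{2x}\ge0.9\sqrt x$. It
follows that
\[
\frac{\Psi(\eps)}{\eps^2}=\int_0^1(1-x)\,\p\big[1-|t|\le\eps x\big]\,dx
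\ge\frac{3.6\,\eps^{d/2}}{(d+2)(d+4)} .
\]
So \eqref{eq:Dbound} contradicts the assumption on $D$. The remaining assertions
follow from compactness, Proposition~\ref{prop:secant}(b) and Lemma~\ref{lem:reach}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(a)]
Two points on the same sphere of $\MM_K$ satisfy Federer's inequality with $\rho=1$.
Two points on different spheres are at distance $2$, and so satisfy it trivially. The
volume is $V$, so $\MM_K$ is admissible.

Its covariance has the eigenvalue $1/K$ with multiplicity $K-1$ in the span of the
$a_j$, and the eigenvalue $\la_*$ on $E_1\oplus\dots\oplus E_K$. All other
eigenvalues vanish. Every unit vector of $E_1$ is a secant, which gives equality in
Theorem~\ref{thm:geom}(a). The rank is $(d+2)K-1$. If $D$ is smaller, we can choose
$S_D$ orthogonal to a unit vector of $E_1$.
\end{proof}

\begin{remark}
The ties in this example are not essential. If the first sphere has slightly less
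mass than the others, which changes $K$ by an arbitrarily small amount, then $E_1$ is
the eigenspace of the smallest positive eigenvalue and every choice of $S_D$ fails.
\end{remark}

\section{Learning the subspace from noisy data}\label{sec:noise}

If $\|\widehat\Sigma-\Sigma-\sigma^2I\|\le\delta$, then by Weyl's inequality
Proposition~\ref{prop:secant}(c) applies to $\widehat S_D$ with
$\la=\la_{D+1}+2\delta$. This is a guarantee for finite $n$ and $N$, but it does not
reach the exact threshold. Just above that threshold, a sample eigenvector can be
nearly orthogonal to the direction it estimates, and a finer argument is needed.

In this section we scale so that $\sigma=1$, with $\tau$ arbitrary, and put
$\gamma=1/\alpha$. Then $\alpha>\alpha_*$ if and only if $\la_*>\sqrt\gamma$. The
symbol $o(1)$ denotes a quantity whose norm tends to $0$ in probability. Inequalities
between random quantities are asserted with probability tending to $1$.

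\subsection{Reduction to a matrix of fixed size}\label{sec:reduce}

Let $O$ be an $N\times(N-1)$ matrix whose columns are orthonormal and orthogonal to
$(1,\dots,1)$. Put
\[
X=\frac{[x_1,\dots,x_N]\,O}{\sqrt{N-1}},\qquad
Z=\frac{[\xi_1,\dots,\xi_N]\,O}{\sqrt{N-1}},\qquad\text{so that}\quad
\widehat\Sigma=(X+Z)(X+Z)^T .
\]
The entries of $Z$ are independent Gaussians of variance $1/(N-1)$, independent of
$X$. The matrix $XX^T$ is the sample covariance of $N$ independent vectors of length
at most $R$, so $\E\|XX^T-\Sigma\|_F^2\le CR^4/N$.

Fix an integer $r$, let $W=S_r$, and let $\Sigma_W$ be the restriction of $\Sigma$ to
$W$. In the splitting $\R^n=W\oplus W^\perp$, write
\[
\Pi_WX+Z=\begin{pmatrix}A\\ B\end{pmatrix},\qquad
H=(\Pi_WX+Z)(\Pi_WX+Z)^T .
\]
The block $B$ is pure noise and is independent of $A$. Since $r$ is fixed,
$AA^T=I+\Sigma_W+o(1)$.

We use the following classical facts \cite[Chapters 3 and 5]{BS}. Both $\|B\|^2$ and
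$\|Z\|^2$ converge to $z_+=(1+\sqrt\gamma)^2$. The empirical spectral distribution of
$B^TB$ converges to a Marchenko--Pastur law $\nu$ on $[0,z_+]$, which charges every
neighborhood of $z_+$ but has no atom there. The function
$z(\ell)=(1+\ell)(1+\gamma/\ell)$ increases from $z_+$ to $\infty$ on
$(\sqrt\gamma,\infty)$, and on this interval
\begin{equation}\label{eq:MP}
\int\frac{d\nu(x)}{z(\ell)-x}=\frac1{1+\ell}.
\end{equation}

\begin{lemma}\label{lem:schur}
The following hold uniformly for $\ell$ in a compact subset of
$(\sqrt\gamma,\infty)$, with $z=z(\ell)$.
\begin{enumerate}
\item[(a)] If $\ell-\la_{D+1}$ is bounded below by a positive constant, then $H$ has
at most $D$ eigenvalues in $[z,\infty)$.
\item[(b)] If $e\in W$ is a unit eigenvector of $\Sigma$ with eigenvalue $\la$, there
is a vector $\psi$ with $\Pi_W\psi=e$ and
\begin{align}
(z-H)\psi&=(1+\gamma/\ell)(\ell-\la)\,e+o(1),\label{eq:psi1}\\
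|\psi|^2&=1+(1+\la)\int\frac{x\,d\nu(x)}{(z-x)^2}+o(1).\label{eq:psi2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be continuous near $[0,z_+]$. The law of $B^TB$ is invariant under orthogonal
conjugation. Given $A$ and the spectrum of $B^TB$, the matrix $AF(B^TB)A^T$ therefore
has mean $(N-1)^{-1}\tr F(B^TB)\,AA^T$, and its entries have variance at most
$C\|A\|^4\|F(B^TB)\|^2/N$. Hence
\begin{equation}\label{eq:F}
AF(B^TB)A^T=\Big(\int F\,d\nu\Big)(I+\Sigma_W)+o(1).
\end{equation}
We use this for $F(x)=1/(z-x)$ and $F(x)=x/(z-x)^2$. Both sides are then Lipschitz in
$z$ on compact subsets of $(z_+,\infty)$, with bounded constants, which gives the
uniformity.

The lower right block $z-BB^T$ of $z-H$ is positive definite. By \eqref{eq:MP} and
\eqref{eq:F}, its Schur complement is
\begin{align*}
G&=z-AA^T-AB^T(z-BB^T)^{-1}BA^T=z-zA(z-B^TB)^{-1}A^T\\
&=(1+\gamma/\ell)(\ell-\Sigma_W)+o(1).
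\end{align*}
The matrices $z-H$ and $G$ have the same number of nonpositive eigenvalues, which
proves (a). For (b), take $\psi=(e,\,(z-BB^T)^{-1}BA^Te)$. Then $(z-H)\psi=(Ge,0)$,
which is \eqref{eq:psi1}. Also $|\psi|^2=1+e^TAB^TB(z-B^TB)^{-2}A^Te$, so
\eqref{eq:psi2} follows from \eqref{eq:F}.
\end{proof}

\subsection{Above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Enlarging a subspace cannot decrease $s$, so we may take $D=\lceil D_*\rceil$. Fix
$\ell_1,\ell_2$ with
\[
\max\Big(\sqrt\gamma,\ \frac{\la_*D_*}{D+2}\Big)<\ell_1<\ell_2<\la_* .
\]
Let $J$ be the number of eigenvalues $\la_j\ge\ell_2$. By Corollary~\ref{cor:eig},
$J\le D$. By Proposition~\ref{prop:secant}(c) applied to $S_J$, every secant $u$
satisfies
\begin{equation}\label{eq:s1}
\max_{j\le J}|\ip u{e_j}|\ \ge\ s_1:=\frac{1-\sqrt{\ell_2/\la_*}}{\sqrt{(d+1)D}} .
\end{equation}

Let $0<\delta<1$, to be chosen below. By Theorem~\ref{thm:geom}(c) there is $r\ge D$,
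independent of $n$ and of the manifold, such that $\la_{r+1}\le\delta^2$ and every
secant is within $\delta$ of $W=S_r$. Then $\|X-\Pi_WX\|\le2\delta$, and so
$\|\widehat\Sigma-H\|\le C_1\delta$, where $C_1$ depends only on $R$ and $\gamma$. By
Corollary~\ref{cor:eig}, Lemma~\ref{lem:schur}(a) and Weyl's inequality,
\begin{equation}\label{eq:rest}
\widehat\Sigma\le z(\ell_1)+C_1\delta
\quad\text{on the invariant subspace }\widehat S_D^{\,\perp}.
\end{equation}

For $j\le J$, let $\psi_j$ be the vector of Lemma~\ref{lem:schur}(b) with $e=e_j$ and
$\ell=\la_j\in[\ell_2,R^2]$. By \eqref{eq:psi2} we have $|\psi_j|\le L$, where
\[
L^2=2+\sup_{\ell\ge\ell_2}\frac{(1+\ell)z_+}{(z(\ell)-z_+)^2}<\infty .
\]
By \eqref{eq:psi1}, $|(z(\la_j)-\widehat\Sigma)\psi_j|\le2C_1L\delta$. Together with
\eqref{eq:rest}, this gives for small $\delta$
\[
\dist(\psi_j,\widehat S_D)\le\frac{2C_1L\delta}{z(\ell_2)-z(\ell_1)-C_1\delta}
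\le C_2\delta ,
\]
where $C_2$ does not depend on $\delta$ or $n$.

The vector $\psi_j-e_j$ is orthogonal to $W$ and has length at most $L$. So for all
secants $u$ and all $j\le J$,
\[
|\ip u{e_j}|\le|\ip u{\psi_j}|+L\delta\le L\,|\Pi_{\widehat S_D}u|+(C_2+L)\delta .
\]
Choose $\delta$ so small that $(C_2+L)\delta\le s_1/2$. By \eqref{eq:s1},
$s(\MM,\widehat S_D)\ge s_0:=s_1/(2L)$.
\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $r=(d+2)K-1$, the rank of $\Sigma$, so that $H=\widehat\Sigma$. Let $u\in E_1$
be a unit vector. It is a secant, and an eigenvector of $\Sigma$ with eigenvalue
$\la_*<\sqrt\gamma$. It suffices to show that $\ip uv\to0$ in probability for each of
the $D$ leading unit eigenvectors $v$ of $H$.

Let $\hat z$ be the eigenvalue of $v$ and fix $\delta>0$. By interlacing, $\hat z$ is
at least the $D$-th eigenvalue of $BB^T$, so $\hat z\ge z_+-\delta$. Also $\hat z$ is
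bounded above by a constant. Define $\ell>\sqrt\gamma$ by
$z(\ell)=\max(\hat z,z_++\delta)$. It lies in a compact subset of
$(\sqrt\gamma,\infty)$, so Lemma~\ref{lem:schur}(b) applies with $e=u$. Taking the
inner product of \eqref{eq:psi1} with $v$ gives
\[
(\sqrt\gamma-\la_*)\,|\ip uv|\le|z(\ell)-\hat z|\,|\psi|+o(1).
\]
If $\hat z\ge z_++\delta$, the first term on the right vanishes. Otherwise, by
\eqref{eq:psi2}, its square is at most
\[
4\delta^2+4(1+\la_*)\int\frac{\delta^2x\,d\nu(x)}{(z_++\delta-x)^2}+o(1).
\]
Since $\nu$ has no atom at $z_+$, the integral tends to $0$ with $\delta$ by
dominated convergence. As $\delta$ was arbitrary, $\ip uv\to0$ in probability.
\end{proof}

\section{Ruling out other procedures}\label{sec:lower}

In this section $\tau=1$ and $\sigma$ is arbitrary. Let $\mu_0$ be a probability
measure with compact support $\MM_0\subset\R^a\times\R^k$, where $a\ge0$ and $k\ge1$
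are fixed. Write its points as $(v,g)$. Assume that $\mu_0$ is invariant under
$(v,g)\mapsto(v,-g)$, that $|g|\le b$ on $\MM_0$, and that $\MM_0$ contains a point
$(v_0,g_0)$ with $g_0\ne0$. Let $y=v+\xi$, where $\xi$ is the noise in $\R^a$, and
define
\[
\Gamma(y)=\E[gg^T\mid y],\qquad q=\E\,\|\Gamma(y)\|^2 .
\]
For a linear isometry $U:\R^k\to\R^{n-a}$, let $\MM_U$ and $\mu_U$ be the images of
$\MM_0$ and $\mu_0$ under $(v,g)\mapsto(v,Ug)$.

\begin{proposition}\label{prop:hide}
Suppose that $\alpha\,q\,e^{b^2/\sigma^2}<\sigma^4$. Let $U$ be uniformly random and
let the $x_i$ be drawn from $\mu_U$. Then for large $n$, every procedure satisfies
\[
\E\,s(\MM_U,\bar\Phi)^2\le C_3D/\sqrt n,
\]
where $C_3$ depends only on $\mu_0,\sigma$ and $\alpha$.
\end{proposition}

\begin{proof}
Let $U'$ be an independent copy of $U$, and put $T=U^TU'$ and
$\kappa=q\,e^{b^2/\sigma^2}/\sigma^4$. Thus $\alpha\kappa<1$. The constants
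$C_4,C_5,C_6$ below depend only on $\mu_0,\sigma$ and $\alpha$.

\emph{Step 1. The second moment of the likelihood.} Let $Q$ be the law of the $N$
samples when $g$ is replaced by $0$, and let $L_U$ be the density of their true law
with respect to $Q$. One sample $(y,y')\in\R^a\times\R^{n-a}$ contributes to $L_U$
the factor obtained by averaging
\[
\exp\Big(\frac{\ip{Ug}{y'}}{\sigma^2}-\frac{|g|^2}{2\sigma^2}\Big)
\]
over the conditional law of $g$ given $y$. This conditional law is symmetric. Let
$g,g'$ be independent draws from it. Integrating out $y'$, we get for fixed $U,U'$
\[
\E_Q[L_UL_{U'}]=\big(\E\cosh(g^TTg'/\sigma^2)\big)^N .
\]
We have $\cosh x\le1+x^2e^{|x|}/2$ and $|g^TTg'|\le b^2$. Moreover
\[
\E[(g^TTg')^2\mid y]=\tr\big(\Gamma(y)T\Gamma(y)T^T\big)\le\|\Gamma(y)\|^2\|T\|_F^2 .
\]
Therefore
\begin{equation}\label{eq:second}
\E_Q[L_UL_{U'}]\le\exp\big(N\kappa\|T\|_F^2/2\big).
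\end{equation}

\emph{Step 2. Averaging over the subspaces.} Realize $U'$ by the polar decomposition
$G=U'(G^TG)^{1/2}$ of a standard Gaussian $(n-a)\times k$ matrix. The two factors are
independent, and $\E(G^TG)^{1/2}=c_nI$ with $c_n^2/n\to1$. Thus
$c_nU'=\E[G\mid U']$. For fixed $0<\theta<1$ and large $n$, Jensen's inequality gives
\[
\E\exp\big(\theta n\|T\|_F^2/2\big)
\le\E\exp\Big(\frac{\theta n\|U^TG\|_F^2}{2c_n^2}\Big)
=(1-\theta n/c_n^2)^{-k^2/2},
\]
which is bounded in $n$. Choose $\delta>0$ with $\theta=\alpha\kappa+2\delta<1$, and
use $x\le\frac{2}{\delta n}e^{\delta nx/2}$ with $x=\|T\|_F^2$. With
\eqref{eq:second}, this yields
\begin{equation}\label{eq:weighted}
\E_Q\,\E_{U,U'}\big[L_UL_{U'}\|T\|_F^2\big]\le C_4/n .
\end{equation}
Let $\pi$ be the conditional law of $U$ given the samples. It has density
$L_U/\bar L$, where $\bar L=\E_UL_U$ is the density of the samples with respect to
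$Q$. The factor $\bar L$ cancels in the first equality below, and
\eqref{eq:weighted} gives
\begin{equation}\label{eq:replica}
\E\big(\E_{\pi\otimes\pi}\|T\|_F^2\big)^{1/2}
=\E_Q\big(\E_{U,U'}[L_UL_{U'}\|T\|_F^2]\big)^{1/2}\le\sqrt{C_4/n}.
\end{equation}

\emph{Step 3. Collapse of a chord.} Fix the samples, and hence $\Phi$. For
$w\in\R^{n-a}$ and a fresh noise vector $\xi\in\R^n$, let
\[
\chi_w(\xi)=2e^{-|w|^2/(2\sigma^2)}\sinh\big(\ip{(0,w)}\xi/\sigma^2\big).
\]
In the $L^2$ space of the noise, $\chi_w$ has mean zero and
$\ip{\chi_w}{\chi_{w'}}=4\sinh(\ip w{w'}/\sigma^2)$. Let $h_i(\xi)$ be the $i$-th
coordinate of $\Phi((v_0,0)+\xi)$ minus its mean. By the Gaussian Poincar\'e
inequality, $\|h_i\|^2\le\sigma^2$. A Gaussian change of measure gives
\[
\bar\Phi_i(v_0,w)-\bar\Phi_i(v_0,-w)=\ip{h_i}{\chi_w}.
\]
Take $w=Ug_0$ and $w'=U'g_0$. By the Cauchy--Schwarz inequality in the tensor square
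of $L^2$,
\begin{align*}
\E_\pi\ip{h_i}{\chi_w}^2=\ip{h_i\otimes h_i}{\E_\pi[\chi_w\otimes\chi_w]}
&\le\sigma^2\big(\E_{\pi\otimes\pi}\ip{\chi_w}{\chi_{w'}}^2\big)^{1/2}\\
&\le C_5\big(\E_{\pi\otimes\pi}\|T\|_F^2\big)^{1/2}.
\end{align*}
The last step uses $|\ip w{w'}|\le b^2\min(1,\|T\|_F)$. Summing over $i$ and using
\eqref{eq:replica}, we get
\[
\E\,|\bar\Phi(v_0,Ug_0)-\bar\Phi(v_0,-Ug_0)|^2\le C_6D/\sqrt n .
\]
The points $(v_0,\pm Ug_0)$ lie on $\MM_U$ at distance $2|g_0|$ from each other, so
the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For a point of $\MM_K$, let $g$ be its component in $E_1$ and let $v$ be the
remaining component. Then $b=1$. On the first sphere $v=a_1$. On the other spheres
$g=0$ and $|v-a_1|^2=3$. Let $\varphi$ be the density of the noise in $\R^a$. The
conditional probability of the first sphere given $y$ is
\[
p(y)=\frac{\varphi(y-a_1)}{K\,\E_v\varphi(y-v)},
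\]
and $\Gamma(y)=p(y)I/(d+1)$. By the convexity of $x\mapsto1/x$,
\[
K^2\,\E\,p(y)^2=\int\frac{\varphi(y-a_1)^2}{\E_v\varphi(y-v)}\,dy
\le\E_v\int\frac{\varphi(y-a_1)^2}{\varphi(y-v)}\,dy
=\E_v\,e^{|v-a_1|^2/\sigma^2}\le e^{3/\sigma^2}.
\]
Thus $q\le\la_*^2e^{3/\sigma^2}$, and Proposition~\ref{prop:hide} applies when
$\alpha<e^{-4/\sigma^2}\alpha_*$. Its bound holds on average over $U$, so for each
large $n$ it holds for some fixed $U$. The bound tends to $0$ because
$D=o(\sqrt n)$.
\end{proof}

\section{The output manifold}\label{sec:output}

Once $\MM$ is embedded in a space of fixed dimension, a negligible fraction of the
samples is enough to remove the noise.

\begin{proof}[Proof of Corollary~\ref{cor:output}]
Set aside $N'=\lfloor\sqrt N\rfloor$ samples and compute $\widehat S_D$ from the
others. This does not change $\alpha$. Identify $\widehat S_D$ with $\R^D$, and
condition on these other samples, on the event $s(\MM,\widehat S_D)\ge s_0$. Let
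$\MM'$ and $\mu'$ be the projections of $\MM$ and $\mu$. The projections of the
reserved samples are independent with law $\mu'*G_\sigma$, where $G_\sigma$ is the
law of the noise in $\R^D$.

The volume comparison in the proof of Lemma~\ref{lem:compare} holds about every point
of $\MM$. It gives $\mu(B(x,\rho))\ge c_1\rho^d$ for $x\in\MM$ and $\rho\le\tau$,
with $c_1$ depending only on $d$ and $V$. Let $\mathcal Q$ be the class of
probability measures on the closed ball of radius $R$ in $\R^D$ that satisfy this
mass bound at every point of their support, and whose support is a compact
$d$-dimensional $C^2$ submanifold without boundary of reach at least $s_0^2\tau$. By
Lemma~\ref{lem:reach}, $\mu'\in\mathcal Q$.

Let $d_{BL}$ be the bounded Lipschitz distance. From a countable dense subset of
$\mathcal Q$, choose $\mu_o$ to minimize, up to $1/N'$, the distance between
$\mu_o*G_\sigma$ and the empirical measure of the projected reserved samples. Let
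$\MM_o$ be the support of $\mu_o$. The possible laws $\mu'*G_\sigma$ form a tight
family, so empirical measures converge uniformly over it. Hence
$d_{BL}(\mu_o*G_\sigma,\mu'*G_\sigma)\to0$ in probability.

Convolution with $G_\sigma$ is continuous and injective on the compact space of
probability measures on the ball. Its inverse is therefore uniformly continuous, and
$d_{BL}(\mu_o,\mu')\to0$ in probability. If a point $x$ of one support were farther
than $2\rho$ from the other, the function $(2\rho-|\cdot-x|)_+$ would have integral
at least $c_1\rho^{d+1}$ under one measure and $0$ under the other. So the Hausdorff
distance between $\MM_o$ and $\MM'$ tends to $0$ in probability.

Two compact $d$-dimensional $C^2$ submanifolds without boundary, at Hausdorff
distance less than $c$ times the smaller of their reaches, are $C^1$-diffeomorphic by
the nearest point projection; see \cite[Proposition~7.2]{FILN}. Thus $\MM_o$ is
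diffeomorphic to $\MM'$, and hence to $\MM$.
\end{proof}

\section{Concluding remarks}

We have shown that every chord of a manifold of reach $\tau$ and volume $V$ points in
a direction of variance at least $\omega_{d+1}\tau^{d+2}/V$. This number governs both
how many principal components embed the manifold and how many noisy samples are needed
to find them.

Three questions remain open. First, we do not know whether $(d+2)K-1$ components
always suffice for integer $K$, which would make $\MM_K$ exactly extremal for the
count as well. Second, for connected manifolds with the uniform measure, our upper
and lower bounds on the threshold differ by a factor of order $d^3$ when
$\sigma\ge\tau$. Third, Theorem~\ref{thm:main}(c) says little when $\sigma$ is much
smaller than $\tau$. In that range we have determined the threshold of PCA only, and
the results of \cite{BMVVX} for mixtures suggest that exhaustive search does better.

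\appendix

\section{Two connected examples}\label{sec:examples}

Here $\tau=1$, and $u_1,\dots,u_m$ is the standard basis of $\R^m$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(b)]
Let $R_0=(K/2)^{1/d}\ge3$ and $\rho=C_0\sqrt\eps$, where $C_0$ is a large absolute
constant. We assume that $\eps$ is small enough for $\rho\le1$. Let $p_1,\dots,p_m$
be a maximal $3\rho$-separated subset of the sphere $R_0\Sph^d$. The geodesic balls
of radius $5\rho$ about these points cover the sphere, and each has volume at most
$\omega_d(5\rho)^d$. Since $\vol(\Sph^d)\ge\omega_d$, we have
$m\ge(R_0/(5\rho))^d$.

Fix a smooth function $\beta:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and
vanishes on $[1,\infty)$. Define $F:\R^{d+1}\to\R^m$ by
\[
F(x)=4\eps\sum_j\beta(|x-p_j|/\rho)\,u_j .
\]
The terms have disjoint supports. So $dF$ has rank at most one, and for large $C_0$
we have $\|dF\|\le1$ and $\|d^2F\|\le1/2$. Let $\MM$ be the graph of $F$ over
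$R_0\Sph^d$. It is connected, and its volume is at most
$\sqrt2\,R_0^d\vol(\Sph^d)\le V$.

For $x,y\in R_0\Sph^d$, let $v$ be the component of $y-x$ tangent to the sphere at
$x$. Then $|y-x-v|=|y-x|^2/(2R_0)$, and
\[
\big|(y-x,\,F(y)-F(x))-(v,\,d_xF(v))\big|
\le\Big(\frac{\sqrt2}{2R_0}+\frac14\Big)|y-x|^2\le\frac{|y-x|^2}2 .
\]
By Proposition~\ref{prop:federer}, $\MM$ has reach at least $1$.

The projection of $\MM$ to $\R^m$ contains $0$ and all the points $4\eps u_j$. If
$\MM$ lies within $\eps$ of an affine subspace of dimension $D$, there is therefore a
linear subspace $S'\subset\R^m$ of dimension at most $D$ with
$\dist(4\eps u_j,S')\le2\eps$ for all $j$. Hence
\[
D\ge\sum_j|\Pi_{S'}u_j|^2\ge\tfrac34m\ge K(C\eps)^{-d/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:curve}
For every $m\ge10$ there is a connected closed $C^2$ curve
$\mathcal C=-\mathcal C$ in $\{g\in\R^m:\ c\le|g|\le C\}$ with reach at least $1$ and
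length at most $Cm$, whose uniform measure has covariance of norm at most $C/m$.
\end{lemma}

\begin{proof}
Extend the basis to all integer indices by $u_{j+m}=-u_j$. Let $\beta$ be the
centered cubic B-spline. It is $C^2$, nonnegative and supported in $[-2,2]$, and it
satisfies $\sum_j\beta(x-j)=1$ and $\sum_jj\beta(x-j)=x$. Put
\[
g(x)=\sum_{j\in\mathbb Z}\beta(x-j)\,u_j .
\]
Then $g(x+m)=-g(x)$, $\frac12\le|g|\le1$, and $|g'|,|g''|\le C$.

If $|x-x'|\le4$, then $g(x)$ and $g(x')$ involve at most eight consecutive $u_j$,
which are orthonormal. The linear functional that sends each of these $u_j$ to $j-x$
has norm at most $C$, and it sends $g(x')-g(x)$ to $x'-x$. So
$|g(x')-g(x)|\ge c|x'-x|$, and in particular $|g'|\ge c$. If instead $x$ and $x'$ are
at distance at least $4$ modulo $2m$, then $\ip{g(x)}{g(x')}\le0$, and so
$|g(x')-g(x)|\ge\frac12$. By Taylor's formula and Proposition~\ref{prop:federer}, the
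image of $g$ is an embedded closed curve of reach at least $c$.

For a unit vector $e$, Jensen's inequality gives
$\ip{g(x)}e^2\le\sum_j\beta(x-j)\ip{u_j}e^2$. The right side has integral $2$ over a
period. Since $c\le|g'|\le C$, the uniform measure on the curve has covariance of
norm at most $C/m$. Dilating by an absolute constant gives $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(c)]
Let $\MM=\Sph^{d-1}\times\mathcal C$ if $d\ge2$, and $\MM=\mathcal C$ if $d=1$. This
manifold is connected. Nearest points in a product are found factor by factor, so its
reach is at least $1$. The $(d-1)$-dimensional volume of $\Sph^{d-1}$ is at most
$\sqrt d\,\vol(\Sph^d)$, so $\vol(\MM)\le V$ for $m=\lfloor cK/\sqrt d\rfloor$. The
assumption on $K$ ensures that $m\ge10$.

For every $g\in\mathcal C$, the vector $(0,2g)$ is a chord of $\MM$ of length at
least $c$. Averaging over $g$ gives
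\[
s(\MM,S)^2\le C\,\E\,|\Pi_S(0,g)|^2\le C\dim(S)/m\le C\sqrt d\,\dim(S)/K .
\]

Finally, apply Proposition~\ref{prop:hide} with $g\in\mathcal C$ and
$v\in\Sph^{d-1}$, omitting $v$ when $d=1$. Here $b\le C$. Since $g$ is independent of
$v$, the matrix $\Gamma(y)$ is the covariance of $\mathcal C$. Thus
$q\le C/m^2\le Cd^3\la_*^2$, and the hypothesis of the proposition holds when
$\alpha<c\,d^{-3}e^{-C/\sigma^2}\alpha_*$.
\end{proof}

\end{document}
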